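\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\bg}{\overline{g}}
\newcommand{\br}{\overline{r}}

\title{Learning Non-stationary Constrained Markov Decision Processes\\
Without Guessing the Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
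In \emph{constrained Markov decision processes} (CMDPs) whose rewards and constraints change over time, \citet{source} proved that $\tO(\sqrt T+C)$ regret and \emph{positive} constraint violation are achievable from \emph{bandit} feedback, even if the amount of change $C$ is unknown. Their proof runs a master algorithm over many stabilized copies of a base learner, which make different guesses of $C$. We give a short, self-contained proof of this theorem, under the same assumptions and with better bounds. It uses a single run of online mirror descent. First, we show that damping the observed losses along the trajectory gives mirror descent an elementary analysis under unknown transitions. Then, we charge it, at each episode, for the constraint that its policy appears to violate most. The only outside results needed are textbook concentration inequalities.
\end{abstract}

\section{Introduction}

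An agent that learns to act in a Markov decision process often has to respect a budget or a safety requirement while doing so. \emph{Constrained} MDPs~\citep{altman} model this by attaching costs to actions and bounding their expected totals. An online learner is then judged on two counts: its \emph{regret} against the best feasible policy, and its cumulative \emph{constraint violation}.

When rewards and costs are stationary, both quantities can be kept to $\tO(\sqrt T)$ over $T$ episodes~\citep{efroni}. When they are adversarial, and the benchmark only has to be feasible on average, the two cannot both be sublinear~\citep{mannor}. \citet{source} connect these regimes through a \emph{corruption} value $C$, the total distance of the mean rewards and costs from fixed ones. Their main result (Theorems~5 and~6 of the arXiv version) concerns a CMDP with states $X$, actions $A$, horizon $L$ and $m$ constraints that satisfies Slater's condition with a known margin $\rho$. It says that a learner with bandit feedback, knowing neither $C$ nor the transitions, can guarantee with probability $1-\mathcal O(\delta)$ that regret and positive violation are both
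\begin{multline}\label{eq:target}
\mathcal O\Big(m^2L^2|X|\sqrt{|A|T\log(mT|X||A|/\delta)}\,\log^2 T\\
+m^2L|X|^2|A|^2\log^3 T\,\log(\log (T)/\delta)+m^2L|X||A|\,C\log^2 T\Big).
\end{multline}
Here $\mathcal O(\cdot)$ hides the dependence on $\rho$ (see Remark~\ref{rem:rho}).

\subsection{Original contributions}

We prove this result with a different and much simpler learner. Let
\begin{equation}\label{eq:B}
B\coloneqq L|X|\sqrt{|A|T\ln(mT|X|^2|A|/\delta)}+(2+\ln T)|X||A|\,C .
\end{equation}
Theorem~\ref{thm:main} gives positive violation $\mathcal O(B)$ and regret $\mathcal O(LB/\rho)$, for every $T$ and with absolute constants. This implies~\eqref{eq:target}, and it removes the factor $m^2$ and the middle term.

The reason why $C$ need not be guessed is the following. Corrupted estimates can be badly wrong about the optimal policy, and a learner that trusts them may never try it again. However, they are accurate on average about the policies that are \emph{actually played}, whatever $C$ is. We therefore use estimates for one purpose only: to select the constraint that the current policy violates most. The comparison with the optimal policy is left to an adversarial regret minimizer, which is fed the observed rewards and the observed costs of the selected constraint.

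We prove the guarantee of the regret minimizer too, so that no work is moved into a citation. This takes about a page, because we damp each observed loss by a product of transition ratios. One short lemma then controls both the bias of the loss estimator and the error in the occupancy measure.

The original proof needs a grid of guesses of $C$, an analysis of the base learner under wrong guesses, a doubling trick, a stabilization procedure, a log-barrier master with bonus terms, and strong duality. It also imports the occupancy-measure concentration lemma of \citet{jin}. None of these appears here. What we reprove is the guarantee: we make no claim about the particular meta-procedure of \citet{source}, or about its use outside CMDPs.

\subsection{Related works}

To our knowledge, the meta-procedure of \citet{source} is the only earlier route to~\eqref{eq:target}. Two ingredients of that paper survive in ours, with direct proofs. One is the error bound for empirical costs (Lemma~\ref{lem:costs}). The other is the use of an exact penalty (Lemma~\ref{lem:penalty}; cf.~\citealp{zangwill}) to extract the violation from a joint bound. For multi-armed bandits, \citet{mab} avoid the meta-procedure and count only the corruption of the constraints. With unknown $C$ and bandit feedback on the constraints, however, their regret is $\tO(\sqrt T+C\sqrt T)$ when the violation is $\tO(\sqrt T+C)$.

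The closest algorithm is that of \citet{strong}, for \emph{stationary} CMDPs. It switches each Lagrange multiplier on or off according to an optimistic estimate of the current violation, and passes an optimistic empirical Lagrangian to an adversarial learner. The switching idea is theirs. We observe that it tolerates unknown corruption, and needs no optimism on rewards or costs, once the learner receives raw observations in place of estimates.

Mirror descent over occupancy measures is due to \citet{zimin} and, with unknown transitions, to \citet{rosenberg}. The rate in Theorem~\ref{thm:omd} was first obtained by \citet{jin}, using upper occupancy bounds. Better dependence on $|X|$ is now known for oblivious losses~\citep{li,levy}, but our losses depend on the learner's past. Our update uses the logarithmic form of implicit exploration, which appears in the analysis of \citet{neu} and was developed by \citet{sakhi}. Obtaining optimism from sub-stochastic transitions is an idea used by \citet{cassel} and, through discounts along the trajectory, by \citet{levy}. We have not seen the particular weights~\eqref{eq:z} elsewhere.

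\section{Preliminaries}

The model is that of \citet{source}. We write $[n]\coloneqq\{1,\dots,n\}$ and $[y]^+\coloneqq\max\{y,0\}$.

\subsection{Constrained Markov decision processes}

The state set $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, so $1\le L<|X|$. A \emph{pair} is an element $(x,a)$ of $X_k\times A$, and a \emph{triple} is an element $(x,a,x')$ of $X_k\times A\times X_{k+1}$, for some $k<L$. An unknown transition function $P(x'|x,a)$ leads from each layer to the next. There are $m$ constraints, with known thresholds $\alpha_i\in[0,L]$.

At episode $t\in[T]$, a reward vector $r_t$ and cost vectors $g_{t,1},\dots,g_{t,m}$ are drawn afresh. They are indexed by pairs, have entries in $[0,1]$, and follow distributions that vary arbitrarily with $t$.\footnote{We take the distributions to be fixed in advance, so that $C$ and $\rho$ below are numbers. If they depend on the past, the proofs hold with $\E_t$ in place of $\E$, provided that $C$ is a sure upper bound on the corruption and $\rho$ a sure lower bound on the feasibility parameter.} The learner picks a policy $\pi_t$ and follows a trajectory $a_k\sim\pi_t(\cdot|x_k)$, $x_{k+1}\sim P(\cdot|x_k,a_k)$. It sees rewards and costs only at the $L$ pairs it visits. The corruption is $C\coloneqq\max\{C_r,C_G\}$, where
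\[
C_r\coloneqq\min_{r}\sum_{t}\|\E[r_t]-r\|_1,\qquad
C_G\coloneqq\min_{g_1,\dots,g_m}\sum_{t}\max_{i\in[m]}\|\E[g_{t,i}]-g_i\|_1 .
\]
Let $\br\coloneqq\frac1T\sum_t\E[r_t]$ and $\bg_i\coloneqq\frac1T\sum_t\E[g_{t,i}]$. These averages are within $C/T$ of the minimizers above in $\ell_1$ norm, so the triangle inequality gives
\begin{equation}\label{eq:drift}
\sum_t\|\E[r_t]-\br\|_1\le 2C,\qquad
\sum_t c_t\le 2C,\quad\text{where } c_t\coloneqq\max_{i\in[m]}\|\E[g_{t,i}]-\bg_i\|_1 .
\end{equation}

We write $\E_t$ for the expectation given everything before episode $t$, and $\I_t(x,a)$ for the indicator that episode $t$ visits $(x,a)$. The counters $N_t(x,a)$ and $M_t(x,a,x')$ record the visits to a pair and to a triple \emph{before} episode $t$, and $n_t\coloneqq\max\{N_t,1\}$.

\subsection{Occupancy measures}

The occupancy measure of a policy lists the probability of traversing each triple. Let $\Delta$ be the polytope of nonnegative vectors $q$ on triples that have mass one in each layer and equal inflow and outflow at each state other than $x_0,x_L$. Put $q(x,a)\coloneqq\sum_{x'}q(x,a,x')$. By induction on the layers, every $q\in\Delta$ is the occupancy measure of the policy $\pi^q(a|x)\propto q(x,a)$ under the transitions $P^q(x'|x,a)\coloneqq q(x,a,x')/q(x,a)$, with arbitrary choices where the mass is zero. The occupancy measures under the true transitions form the polytope
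\[
\Delta(P)\coloneqq\{q\in\Delta: q(x,a,x')=P(x'|x,a)\,q(x,a)\text{ for all triples}\}.
\]
We let $q_t\in\Delta(P)$ be the occupancy measure of $\pi_t$, so that $q_t(x,a)=\E_t[\I_t(x,a)]$. Inner products and norms are always taken over pairs.

\subsection{Performance metrics}

Let $q^*$ maximize $\br^\top q$ over the $q\in\Delta(P)$ that are \emph{feasible}, meaning that $\bg_i^\top q\le\alpha_i$ for all $i\in[m]$. The regret and the positive constraint violation are
\[
R_T\coloneqq\sum_t\E[r_t]^\top(q^*-q_t),\qquad
V_T\coloneqq\max_{i\in[m]}\sum_t\big[\E[g_{t,i}]^\top q_t-\alpha_i\big]^+ .
\]
The feasibility parameter is $\rho\coloneqq\max_{q\in\Delta(P)}\min_{i\in[m]}(\alpha_i-\bg_i^\top q)$. It is at most $L$, and \emph{Slater's condition} is the requirement that $\rho>0$.

\begin{remark}[The dependence on $\rho$]\label{rem:rho}
The learner of \citet{source} is given $\rho$, or a lower bound on it, and uses the multiplier $(Lm+1)/\rho$. Their proof absorbs the resulting factors of $1/\rho$ into the constant in~\eqref{eq:target}, whereas we display ours. No learner attains~\eqref{eq:target} with a constant independent of $\rho$; see Appendix~\ref{app:rho}.
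\end{remark}

\section{Learning with adversarial losses: Damping is enough}\label{sec:omd}

We first build the regret minimizer, ignoring constraints. In this section, $\ell_t$ is a random vector of losses in $[0,1]$, indexed by pairs and observed along the trajectory. Its law may depend on the past. Given the past, it is independent of the trajectory of episode $t$.

\subsection{\texttt{D-OMD}: damped online mirror descent}

Fix $\delta\in(0,1)$ and let $\iota\coloneqq\ln(T|X|^2|A|/\delta)>1$. Algorithm~\ref{alg:omd} uses an upper confidence bound on $P$ and the corresponding decision set:
\begin{align*}
U_t(x'|x,a)&\coloneqq\frac{\big(\sqrt{M_t(x,a,x')}+\sqrt{2\iota}\,\big)^2}{n_t(x,a)},\\
\Omega_t&\coloneqq\{q\in\Delta: q(x,a,x')\le U_t(x'|x,a)\,q(x,a)\text{ for all triples}\}.
\end{align*}
It projects onto $\Omega_t$ with the divergence $D(u\|q)\coloneqq\sum(u\ln(u/q)-u+q)\ge0$, the sum being over triples. The projection $\hq_t$ comes with its own transitions $\hP_t\coloneqq P^{\hq_t}\le U_t$. Along the trajectory of episode $t$, the algorithm computes the \emph{damped losses}
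\begin{equation}\label{eq:z}
z_t(x_k,a_k)\coloneqq W_{t,k}\,\ell_t(x_k,a_k),\qquad
W_{t,k}\coloneqq\prod_{j=0}^{k-1}\frac{\hP_t(x_{j+1}|x_j,a_j)}{U_t(x_{j+1}|x_j,a_j)}\in[0,1],
\end{equation}
and it sets $z_t\coloneqq0$ at all other pairs.

\begin{algorithm}[ht]
\caption{\texttt{D-OMD}}\label{alg:omd}
\begin{algorithmic}[1]
\Require $\delta\in(0,1)$
\State $\eta\gets\sqrt{L\iota/(|X||A|T)}$, and $\tq_1\gets$ the uniform distribution on the triples of each layer
\For{$t\in[T]$}
\State $\hq_t\gets\argmin_{q\in\Omega_t}D(q\|\tq_t)$
\State Play $\pi_t\gets\pi^{\hq_t}$ and compute $z_t$ by Equation~\eqref{eq:z}
\State $\tq_{t+1}(x,a,x')\gets\hq_t(x,a,x')\big/\big(1+\eta z_t(x,a)/\hq_t(x,a)\big)$ for all triples
\EndFor
\end{algorithmic}
\end{algorithm}

All divisions are legitimate. Indeed, the rows of $U_t$ are positive and sum to at least one. Normalizing them and taking the uniform policy gives a point of $\Omega_t$ with positive entries. At any point with a zero entry, $D(\cdot\|\tq_t)$ has slope $-\infty$ in the direction of this point. Hence $\hq_t$ and $\tq_{t+1}$ are positive, by induction on $t$.

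\subsection{Theoretical guarantees of \texttt{D-OMD}}

The proofs for this section are in Appendix~\ref{app:omd}. For $x\in X_k$, define the damped visit probability and the excess mass of $U_t$ by
\[
p_t(x,a)\coloneqq\E_t[W_{t,k}\,\I_t(x,a)],\qquad
\epsilon_t(x,a)\coloneqq\min\Big\{1,\ \sum_{x'}U_t(x'|x,a)-1\Big\}\in[0,1].
\]

\begin{lemma}\label{lem:damp}
If $P\le U_t$, then $p_t\le q_t$ and $p_t\le\hq_t$ at every pair, and
\[
\|q_t-p_t\|_1=\|\hq_t-p_t\|_1\le L\,\epsilon_t^\top q_t .
\]
\end{lemma}

Intuitively, damping replaces $P$ with $P\hP_t/U_t$, which lies below both $P$ and $\hP_t$ and loses little mass. Since $p_t\le\hq_t$, the ratio $z_t/\hq_t$ underestimates the loss in expectation. Thus, the algorithm can safely divide by its own iterate in place of the unknown $q_t$, and the analysis proceeds as for multi-armed bandits.

\begin{theorem}\label{thm:omd}
With probability at least $1-4\delta$, Algorithm~\ref{alg:omd} satisfies, for all $u\in\Delta(P)$,
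\[
\sum_t\E_t[\ell_t]^\top(q_t-u)\le 15L|X|\sqrt{|A|T\iota}
\qquad\text{and}\qquad
\sum_t\|q_t-\hq_t\|_1\le 22L|X|\sqrt{|A|T\iota}.
\]
\end{theorem}

\section{Learning when $C$ is \emph{not} known: One penalty at a time}\label{sec:main}

We now return to CMDPs. All that is left to choose is the loss given to \texttt{D-OMD}.

\subsection{\texttt{Pen-OMD}: penalized online mirror descent}

Algorithm~\ref{alg:main} keeps the plain empirical costs
\[
\hg_{t,i}(x,a)\coloneqq\frac{1}{n_t(x,a)}\sum_{\tau<t}\I_\tau(x,a)\,g_{\tau,i}(x,a)\in[0,1].
\]
To cover the case in which no constraint looks violated, we add a dummy constraint $i=0$, with $g_{t,0}=\hg_{t,0}=\bg_0=0$ and $\alpha_0=0$.

\begin{algorithm}[ht]
\caption{\texttt{Pen-OMD}}\label{alg:main}
\begin{algorithmic}[1]
\Require $\delta\in(0,1)$, penalty $\lambda>0$
\For{$t\in[T]$}
\State Get $\hq_t$ and $\pi_t$ from \texttt{D-OMD}
\State Select $i_t\in\argmax_{0\le i\le m}\big(\hg_{t,i}^\top\hq_t-\alpha_i\big)$
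\State Play $\pi_t$, and give \texttt{D-OMD} the loss $\ell_t\coloneqq(\mathbf 1-r_t+\lambda g_{t,i_t})/(1+\lambda)$ at the visited pairs
\EndFor
\end{algorithmic}
\end{algorithm}

Since $i_t$ is determined by the past, these losses meet the requirements of Section~\ref{sec:omd}.

\subsection{Theoretical guarantees of \texttt{Pen-OMD}}

The proofs for this section are in Appendix~\ref{app:main}. We first state that the empirical costs are accurate where the learner plays. Let $\kappa\coloneqq\iota+\ln m$ and
\[
\xi_t(x,a)\coloneqq\min\Big\{1,\ \sqrt{\frac{\kappa}{n_t(x,a)}}+\frac{2C}{n_t(x,a)}\Big\}.
\]
Algorithm~\ref{alg:main} never computes $\xi_t$. Recall that $B$ is defined in Equation~\eqref{eq:B}.

\begin{lemma}\label{lem:costs}
For any learner, with probability at least $1-2\delta$, we have $|\hg_{t,i}-\bg_i|\le\xi_t$ at every pair for all $t$ and $i$, and $\sum_t\xi_t^\top q_t\le 3B$.
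\end{lemma}

Next, we bound the reward that can be gained by violating the constraints. Let
\[
v(q)\coloneqq\max_{0\le i\le m}\big(\bg_i^\top q-\alpha_i\big)\ge 0 .
\]

\begin{lemma}\label{lem:penalty}
If $\rho>0$, then $\br^\top(q-q^*)\le(L/\rho)\,v(q)$ for every $q\in\Delta(P)$.
\end{lemma}

These two facts and Theorem~\ref{thm:omd} give the main result.

\begin{theorem}\label{thm:main}
Assume Slater's condition, and let $\lambda\ge 2L/\rho$. With probability at least $1-6\delta$, Algorithm~\ref{alg:main} satisfies
\[
V_T\le 147B\qquad\text{and}\qquad R_T\le 73\lambda B .
\]
\end{theorem}

Intuitively, the penalty charges the learner about $\lambda v(q_t)$ more than it charges $q^*$, which is feasible. Low regret on the penalized losses therefore bounds $R_T+\lambda\sum_t v(q_t)$. This bounds $R_T$ at once. It also bounds the violation, since by Lemma~\ref{lem:penalty} a negative regret can offset only half of the penalty, up to $2C$. The choice $\lambda=2L/\rho$ gives~\eqref{eq:target}. As in \citet{source}, a positive lower bound on $\rho$ can be used in its place.

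\begin{remark}[What if $C$ is known]\label{rem:known}
For known $C$, \citet{source} also obtain $\mathcal O(B)$ bounds without Slater's condition. We do not use that result, but Appendix~\ref{app:known} recovers it in a few lines.
\end{remark}

\appendix
\section*{Appendix}

The proofs are arranged in four parts.
\begin{itemize}
\item Appendix~\ref{app:events} collects the concentration events and two counting bounds.
\item Appendix~\ref{app:omd} analyzes \texttt{D-OMD}.
\item Appendix~\ref{app:main} analyzes \texttt{Pen-OMD} and completes the proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:remarks} justifies the two remarks. It is not needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Events dictionary}\label{app:events}

Each event below has probability at least $1-\delta$, for the reason given after it. Recall Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.

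\begin{itemize}
\item \textbf{Event} $\cE(Y_t)$, for a sequence $Y_t\in[0,L]$ with $Y_t$ determined by the end of episode $t$:
\[
\sum_t\E_t[Y_t]\le\sum_tY_t+L\sqrt{T\iota}.
\]
This is the Azuma--Hoeffding inequality.

\item \textbf{Event} $\cE_P$: $P\le U_t$ for all $t\in[T]$.

At an unvisited pair, $U_t=2\iota>1$. Now fix a triple with transition probability $p$, and fix $n\in[T]$. The successors seen at consecutive visits to its pair can be taken from an i.i.d.\ sequence, so the count $M$ of the triple after $n$ visits is binomial. By Chernoff's bound, $M\ge np-\sqrt{2np\iota}$ with probability at least $1-e^{-\iota}$. This inequality implies $\sqrt{np}\le\sqrt M+\sqrt{2\iota}$. Take a union bound over the at most $T|X|^2|A|$ choices.

\item \textbf{Event} $\cE_z$: at every pair,
\[
\sum_t\ln(1+\eta z_t/\hq_t)\le\eta\sum_t\E_t[z_t]/\hq_t+\iota .
\]
Since $(1+y)e^{-y}\le1$, the partial products of $(1+\eta z_t/\hq_t)\exp(-\eta\E_t[z_t]/\hq_t)$ form a supermartingale. Apply Ville's inequality and a union bound over the pairs.

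\item \textbf{Event} $\cE_G$: at every pair, and for all $t\in[T]$ and $i\in[m]$,
\[
|Z_{t,i}|\le\sqrt{N_t\kappa},\qquad\text{where } Z_{t,i}\coloneqq\sum_{\tau<t}\I_\tau\,(g_{\tau,i}-\E[g_{\tau,i}]).
\]
By Hoeffding's lemma, $\exp(\theta Z_{t,i}-\theta^2N_t/8)$ is a supermartingale for each real $\theta$. Fix $n\in[T]$ and take $\theta=\pm\sqrt{8\kappa/n}$. By Ville's inequality, with probability at least $1-2e^{-\kappa}$ we have $|Z_{t,i}|\le\sqrt{n\kappa/2}$ whenever $N_t=n$. The union bound costs $2mT|X||A|e^{-\kappa}\le\delta$.
\end{itemize}

We also use two deterministic bounds. If a pair is visited $N$ times in all, then $n_t$ takes the values $1,1,2,\dots,N-1$ at these visits. Their reciprocals sum to at most $2+\ln T$, and their inverse square roots to at most $2\sqrt N$. Each layer receives $T$ visits, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:count}
\sum_t\frac{\I_t(x,a)}{n_t(x,a)}\le2+\ln T,\qquad
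\sum_t\sum_{x\in X_k,\,a\in A}\frac{\I_t(x,a)}{\sqrt{n_t(x,a)}}\le2\sqrt{|X_k||A|T}.
\end{equation}

\section{Omitted proofs for adversarial losses}\label{app:omd}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Let $K\coloneqq P\hP_t/U_t$, entry by entry. By Equation~\eqref{eq:z} and the Markov property,
\[
p_t(x_0,a)=\pi_t(a|x_0),\qquad
p_t(x',a')=\pi_t(a'|x')\sum_{x\in X_k,\,a\in A}p_t(x,a)K(x'|x,a)\quad\text{for } x'\in X_{k+1}.
\]
The vectors $q_t$ and $\hq_t$ obey the same recursion, with $P$ and $\hP_t$ in place of $K$. Since $\hP_t\le U_t$ and $P\le U_t$, we have $K\le P$ and $K\le\hP_t$. By induction on the layers, $p_t\le q_t$ and $p_t\le\hq_t$.

Expanding $(U_t-P)(U_t-\hP_t)\ge0$ gives $K\ge P+\hP_t-U_t$. Together with $K\ge0$, this yields $\sum_{x'}K(x'|x,a)\ge1-\epsilon_t(x,a)$. Hence, from layer $k$ to the next, $p_t$ loses mass at most $\sum_{x\in X_k,a}\epsilon_t(x,a)p_t(x,a)$. So in every layer the mass of $p_t$ is at least $1-\epsilon_t^\top q_t$. Both $q_t$ and $\hq_t$ dominate $p_t$ and have mass one in each layer. Summing over the $L$ layers proves the claim.
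\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omd}]
Write $\mu_t\coloneqq\E_t[\ell_t]$, so that $\E_t[z_t]=p_t\mu_t$ at every pair. Let
\[
Y_t\coloneqq\sum_{x,a}\frac{\hq_t(x,a)\,z_t(x,a)}{\hq_t(x,a)+\eta z_t(x,a)}\in[0,L].
\]
We work on $\cE_P\cap\cE_z\cap\cE(Y_t)\cap\cE(\epsilon_t^\top\I_t)$, which has probability at least $1-4\delta$.

\smallskip\noindent\textbf{The lost mass.}
For $x\in X_k$, put $s\coloneqq\sqrt{2|X_{k+1}|\iota/n_t(x,a)}$. The triangle inequality in $\ell_2$ gives $\sum_{x'}U_t(x'|x,a)\le(1+s)^2$. Hence
\[
\epsilon_t(x,a)\le\min\{1,2s+s^2\}\le3s\le5\sqrt{|X_{k+1}|\iota/n_t(x,a)}.
\]
By $\cE(\epsilon_t^\top\I_t)$, Equation~\eqref{eq:count}, and $\sum_k\sqrt{|X_k||X_{k+1}|}\le|X|$,
\begin{equation}\label{eq:eps}
\sum_t\epsilon_t^\top q_t\le10|X|\sqrt{|A|T\iota}+L\sqrt{T\iota}\le11|X|\sqrt{|A|T\iota}.
\end{equation}
Lemma~\ref{lem:damp} gives $\|q_t-\hq_t\|_1\le2L\epsilon_t^\top q_t$, so the second claim follows.

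\smallskip\noindent\textbf{The comparator's loss.}
Let $u\in\Delta(P)$. On $\cE_P$ we have $u\in\Omega_t$, so first-order optimality of $\hq_t$ gives
\[
D(u\|\tq_t)-D(u\|\hq_t)=D(\hq_t\|\tq_t)+\sum_{\text{triples}}(u-\hq_t)\ln(\hq_t/\tq_t)\ge0 .
\]
By the definition of $\tq_{t+1}$,
\[
D(u\|\tq_{t+1})-D(u\|\hq_t)=\sum_{x,a}u(x,a)\ln\Big(1+\frac{\eta z_t(x,a)}{\hq_t(x,a)}\Big)-\eta Y_t .
\]
We combine these two relations and sum over $t$. The divergences telescope, and $D(u\|\tq_1)\le L\ln(|X|^2|A|)\le L\iota$. We bound the logarithms by $\cE_z$, noting that $\E_t[z_t]/\hq_t\le\mu_t$ because $p_t\le\hq_t$. As $\|u\|_1=L$, we obtain
\begin{equation}\label{eq:upper}
\sum_tY_t\le\sum_t\mu_t^\top u+\frac{2L\iota}{\eta}.
\end{equation}

\smallskip\noindent\textbf{The learner's loss.}
Using $z_t\le1$, then $p_t\mu_t\le\hq_t$, and then the $\ell_1$ bound of Lemma~\ref{lem:damp},
\begin{equation}\label{eq:lower}
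\E_t[Y_t]\ge\sum_{\text{pairs}}p_t\mu_t\Big(1-\frac{\eta}{\hq_t+\eta}\Big)
\ge\mu_t^\top p_t-\eta|X||A|
\ge\mu_t^\top q_t-L\epsilon_t^\top q_t-\eta|X||A| .
\end{equation}
The event $\cE(Y_t)$ links \eqref{eq:upper} and~\eqref{eq:lower}, giving
\[
\sum_t\mu_t^\top(q_t-u)\le\frac{2L\iota}{\eta}+\eta|X||A|T+L\sqrt{T\iota}+L\sum_t\epsilon_t^\top q_t .
\]
The first two terms add up to $3\sqrt{L|X||A|T\iota}$. Equation~\eqref{eq:eps} now gives the first claim.
\end{proof}

\section{Omitted proofs for unknown corruption}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
We work on $\cE_G\cap\cE(\xi_t^\top\I_t)$. The bound $|\hg_{t,i}-\bg_i|\le1$ always holds, and $\xi_t=1$ at an unvisited pair. At any other pair, $\cE_G$ and Equation~\eqref{eq:drift} give
\[
N_t\,|\hg_{t,i}-\bg_i|\le|Z_{t,i}|+\sum_{\tau<t}|\E[g_{\tau,i}]-\bg_i|\le\sqrt{N_t\kappa}+2C .
\]
This is the first claim. By $\cE(\xi_t^\top\I_t)$, Equation~\eqref{eq:count}, and $\sum_k\sqrt{|X_k|}\le|X|$,
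\[
\sum_t\xi_t^\top q_t\le2|X|\sqrt{|A|T\kappa}+2(2+\ln T)|X||A|C+L\sqrt{T\iota}\le3B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
Let $q^\circ$ attain the maximum that defines $\rho$, and put $v\coloneqq v(q)$. The mixture $(\rho q+vq^\circ)/(\rho+v)$ is feasible, because $q$ exceeds each threshold by at most $v$ and $q^\circ$ is below it by at least $\rho$. Rewards are nonnegative, so optimality of $q^*$ gives $\rho\,\br^\top q\le(\rho+v)\,\br^\top q^*\le\rho\,\br^\top q^*+vL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Theorem~\ref{thm:omd} and Lemma~\ref{lem:costs}. Note that $\lambda\ge2$ and $4C\le B$. Let $S\coloneqq\sum_tv(q_t)$ and $e_t\coloneqq\|q_t-\hq_t\|_1+\xi_t^\top q_t$. Then
\begin{equation}\label{eq:err}
|\hg_{t,i}^\top\hq_t-\bg_i^\top q_t|\le e_t\quad\text{for all } 0\le i\le m,
\qquad\text{and}\qquad\sum_te_t\le25B .
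\end{equation}
Since $i_t$ maximizes the estimated violation, it maximizes the true one up to $2e_t$. Using also $\|q_t-q^*\|_\infty\le1$ and the feasibility of $q^*$, we get
\begin{equation}\label{eq:charge}
\E_t[g_{t,i_t}]^\top(q_t-q^*)\ge\bg_{i_t}^\top q_t-\alpha_{i_t}-c_t\ge v(q_t)-2e_t-c_t .
\end{equation}
On the other hand, $\mathbf 1^\top(q_t-q^*)=0$, so Theorem~\ref{thm:omd} with $u=q^*$ gives
\[
R_T+\lambda\sum_t\E_t[g_{t,i_t}]^\top(q_t-q^*)=(1+\lambda)\sum_t\E_t[\ell_t]^\top(q_t-q^*)\le15(1+\lambda)B .
\]
Substituting~\eqref{eq:charge}, and using \eqref{eq:drift} and~\eqref{eq:err},
\begin{equation}\label{eq:joint}
R_T+\lambda S\le15(1+\lambda)B+\lambda(50B+2C)\le73\lambda B .
\end{equation}
As $S\ge0$, this proves the regret bound.

For the violation, Equation~\eqref{eq:drift} and Lemma~\ref{lem:penalty} give
\[
R_T\ge\sum_t\br^\top(q^*-q_t)-2C\ge-\frac{\lambda}{2}S-2C .
\]
With~\eqref{eq:joint}, this yields $S\le146B+4C/\lambda\le146B+2C$. Finally, $[\E[g_{t,i}]^\top q_t-\alpha_i]^+\le v(q_t)+c_t$ for every $i$, and so $V_T\le S+2C\le147B$.
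\end{proof}

\section{Omitted proofs of the remarks}\label{app:remarks}

\subsection{The dependence on $\rho$ cannot be removed}\label{app:rho}

We adapt the two-phase construction of \citet{mannor}. Let $T\ge16$ be even and $\rho=T^{-1/4}$. Take $L=m=1$, $\alpha_1=1/2$, and two actions with deterministic outcomes. Action $a$ has reward $0$ and cost $1/2-\rho$. Action $b$ has reward $1$ and cost $1/2+\rho$. In the first instance nothing ever changes, so $C=0$. In the second, the cost of $b$ drops to $1/2-\rho$ after episode $T/2$, so $C=\rho T=T^{3/4}$ and always playing $b$ is feasible. Both instances have feasibility parameter $\rho$.

For any learner, $\sigma\coloneqq\sum_{t\le T/2}\pi_t(b|x_0)$ has the same law in the two instances. If $\sigma\ge3T/8$, then $V_T\ge\rho(2\sigma-T/2)\ge T^{3/4}/4$ in the first. If $\sigma<3T/8$, then $R_T\ge T/8=C/(8\rho)$ in the second. One of these cases has probability at least $1/2$. This rules out $\tO(\sqrt T+C)$ bounds on both metrics with constants independent of $\rho$.

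\subsection{Known corruption without Slater's condition}\label{app:known}

Suppose that $C$ is known and that a feasible occupancy measure exists. Following \citet{hard} and \citet{mab}, we move optimistic constraints into the decision set. Run \texttt{D-OMD} with $\ell_t=\mathbf 1-r_t$, and project onto
\[
\Omega_t'\coloneqq\{q\in\Omega_t:(\hg_{t,i}-2\xi_t)^\top q\le\alpha_i\text{ for all } i\in[m]\}
\]
if this set has a point with positive entries, and onto $\Omega_t$ otherwise. The proof of Theorem~\ref{thm:omd} applies unchanged to every $u\in\Delta(P)$ that belongs to all the sets used.

On the events of Theorem~\ref{thm:omd} and Lemma~\ref{lem:costs}, we have $q^*\in\Omega_t$ and $(\hg_{t,i}-2\xi_t)^\top q^*\le\alpha_i-\xi_t^\top q^*<\alpha_i$. Mixing $q^*$ with a small amount of a positive point of $\Omega_t$ shows that $\Omega_t'$ is always used. So we may take $u=q^*$. Moreover, Equation~\eqref{eq:err} still holds, and it gives $\bg_i^\top q_t-\alpha_i\le e_t+2\xi_t^\top\hq_t\le3e_t$. Therefore, with probability at least $1-6\delta$,
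\[
R_T\le15L|X|\sqrt{|A|T\iota}\qquad\text{and}\qquad V_T\le3\sum_te_t+2C\le76B .
\]
These imply the bounds in Theorems~2 and~3 of \citet{source}.

\end{document}
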